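# Weakly homogeneous variational inequalities: a short existence proof with a moving reference point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be a closed convex cone in a finite dimensional real Hilbert space $H$, let $K\subseteq C$ be a nonempty closed convex set, and let $f:C\to H$ be weakly homogeneous of positive degree with leading term $f^\infty$. Suppose that the complementarity problem $\mathrm{CP}(f^\infty,K^\infty,0)$ on the recession cone of $K$ has only the zero solution, and that its natural map has nonzero index at the origin. Gowda and Sossa proved that $\mathrm{VI}(f,K,q)$ and $\mathrm{CP}(f,K^\infty,q)$ then have nonempty compact solution sets for every $q\in H$. We give a shorter proof of this theorem in its full generality. For each large $x\in K$, the recession problem supplies a point $p\in K$ with $\langle f(x)+q,x-p\rangle>0$. This one inequality bounds the solutions and allows the degree to be computed along line segments. The set $K$ is never deformed, so no continuity theorem for projections onto varying sets is needed.

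**Key Words:** Variational inequality, weakly homogeneous map, recession cone, natural map, degree

**Mathematics Subject Classification:** 90C33, 47H11

## 1 Introduction

The subject of this note is the main theorem of Gowda and Sossa [5, Theorem 4.1]. Let $H\neq\{0\}$ be a finite dimensional real Hilbert space. For a nonempty closed convex set $K\subseteq H$, a continuous map $f:K\to H$, and $q\in H$, the problem $\mathrm{VI}(f,K,q)$ asks for an $x\in K$ such that
$$\langle f(x)+q,\,z-x\rangle\ge 0\quad\text{for all } z\in K.$$
Its solution set is written $\mathrm{SOL}(f,K,q)$. If $K$ is a cone, this is the complementarity problem $\mathrm{CP}(f,K,q)$.

Suppose that $f$ is weakly homogeneous of positive degree on a closed convex cone containing $K$, with leading term $f^\infty$ (see Section 2). Let $G$ be a continuous extension of $f^\infty$ to $H$, and put
$$G_{K^\infty}(x):=x-\Pi_{K^\infty}\big(x-G(x)\big),$$
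where $\Pi_{K^\infty}$ is the projection onto the recession cone of $K$. The theorem says that if $\mathrm{SOL}(f^\infty,K^\infty,0)=\{0\}$ and $\mathrm{ind}(G_{K^\infty},0)\ne0$, then $\mathrm{VI}(f,K,q)$ and $\mathrm{CP}(f,K^\infty,q)$ have nonempty compact solution sets for all $q$. It contains earlier results of Gowda on affine variational inequalities [3] and polynomial complementarity problems [4].

The proof in [5] deforms the map and the set together, the latter through the family $tK+K^\infty$. This calls for two compactness arguments. The first shows that the projection onto the varying set is continuous at $t=0$ [5, Proposition 2.2]. The second bounds the zeros of the homotopy uniformly in $t$, and treats $t=0$ and $t>0$ separately.

We keep $K$ fixed. Choose $x_0\in K$ and, to $x=ru$ with $r>0$ and $\|u\|=1$, attach the *reference point*
$$p=x_0+r\,\Pi_{K^\infty}\big(u-G(u)\big)\in K.$$
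Under the hypotheses of the theorem, we make two observations.

- For all large $x\in K$, we have $\langle f(x)+q,x-p\rangle>0$. In particular, no such $x$ is a solution.
- On a large sphere, the field $x-p$ and the natural map of $\mathrm{VI}(f,K,q)$ can be joined by a segment that avoids zero. Indeed, a zero of the segment must lie in $K$, and there both fields make an acute angle with $f(x)+q$.

Up to scaling and a small constant, the field $x-p$ is $G_{K^\infty}$, so its degree is known and the theorem follows. The proof takes a single limit, which involves no homotopy parameter, and it has no case distinctions.

The tools are classical. The limit is an instance of the normalization argument, which is used with test points in $x_0+rK^\infty$ in [5, Proposition 3.1] and in Hieu [6, Proposition 3.1]. The second observation adapts the degree argument for coercive problems, where the reference point is constant [1, Proposition 2.2.3]. Comparing two fields through an angle condition goes back to Poincaré and Bohl. To our recollection, a comparison of this kind for variational inequalities occurs in Goeleven, Motreanu and Motreanu [2], and we claim no novelty for the principle. Our contribution is the above choice of $p$, which makes that principle prove the theorem.

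Further existence results for weakly homogeneous problems are due to Ma, Zheng and Huang [8]. We have not seen the text of that paper, and our comparison is with [5], which contains the only proof of the theorem in this generality that we have seen.

## 2 Preliminaries

Throughout, $C$ is a closed convex cone in $H$ and $K$ is a nonempty closed convex subset of $C$. The open unit ball of $H$ is denoted by $B$.

### 2.1 Recession cones and weakly homogeneous maps

The recession cone $K^\infty:=\{u\in H:u+K\subseteq K\}$ is a closed convex cone. It consists of the limits of sequences $x_k/r_k$ with $x_k\in K$ and $r_k\to\infty$ [9, Theorems 8.1 and 8.2]. In particular, $K^\infty\subseteq C$. A closed convex cone is its own recession cone.

A map $f:C\to H$ is *weakly homogeneous of degree $\gamma>0$* if $f=f^\infty+g$, where $f^\infty$ and $g$ are continuous on $C$,
$$f^\infty(\lambda x)=\lambda^\gamma f^\infty(x)\quad(x\in C,\ \lambda>0),$$
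and $g(x)=o(\|x\|^\gamma)$ as $\|x\|\to\infty$ in $C$. We fix such an $f$, together with an arbitrary continuous extension $G:H\to H$ of $f^\infty$.

Suppose that $r_k\to\infty$, $\|u_k\|=1$, $u_k\to u$, and $r_ku_k\in K$. Then $u_k\in C$ and $u\in K^\infty$, and for each $q\in H$,
$$\frac{f(r_ku_k)+q}{r_k^\gamma}=f^\infty(u_k)+\frac{g(r_ku_k)+q}{r_k^\gamma}\ \longrightarrow\ f^\infty(u)=G(u).\tag{1}$$

### 2.2 Projections and natural maps

The projection $\Pi_E$ onto a nonempty closed convex set $E$ is continuous, and $\Pi_E(y)$ is the unique point of $E$ satisfying
$$\langle y-\Pi_E(y),\,z-\Pi_E(y)\rangle\le0\quad\text{for all }z\in E.\tag{2}$$
Taking $y=x-v$ and $z=x$ in (2) gives the standard inequality
$$\big\langle v,\;x-\Pi_E(x-v)\big\rangle\ \ge\ \big\|x-\Pi_E(x-v)\big\|^2\qquad(x\in E,\ v\in H).\tag{3}$$

Put $F:=f\circ\Pi_K$, which agrees with $f$ on $K$. The *natural maps* of $\mathrm{VI}(f,K,q)$ and $\mathrm{CP}(f^\infty,K^\infty,0)$ are
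$$F_{(K,q)}(x):=x-\Pi_K\big(x-F(x)-q\big),\qquad G_{K^\infty}(x):=x-\Pi_{K^\infty}\big(x-G(x)\big).$$
Both are continuous on $H$. By (2), their zero sets are $\mathrm{SOL}(f,K,q)$ and $\mathrm{SOL}(f^\infty,K^\infty,0)$, respectively. Hence these solution sets are closed.

### 2.3 Degree theory

We need two basic properties of the Brouwer degree; see [7] or [1, Section 2.1]. Let $\phi,\psi:\overline B\to H$ be continuous.

**(D1)** If $(1-t)\phi(u)+t\psi(u)\neq0$ for all $u\in\partial B$ and $t\in[0,1]$, then $\deg(\phi,B,0)=\deg(\psi,B,0)$.

**(D2)** If $\psi$ has no zero on $\partial B$ and $\deg(\psi,B,0)\ne0$, then $\psi$ has a zero in $B$.

For a continuous map $\phi:H\to H$ whose only zero is the origin, the *index* $\mathrm{ind}(\phi,0)$ is $\deg(\phi,B,0)$.

## 3 Reference points and boundedness of solution sets

Fix $x_0\in K$. For $r>0$ and $u\in H$, define
$$p_r(u):=x_0+r\,\Pi_{K^\infty}\big(u-G(u)\big).$$
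Since $x_0+K^\infty\subseteq K$, we have
$$p_r(u)\in K\qquad\text{and}\qquad ru-p_r(u)=r\Big(G_{K^\infty}(u)-\frac{x_0}{r}\Big).\tag{4}$$

**Proposition 3.1.** *Assume that $\mathrm{SOL}(f^\infty,K^\infty,0)=\{0\}$, and let $q\in H$. There is an $R>0$ such that*
$$\big\langle f(ru)+q,\;ru-p_r(u)\big\rangle>0\quad\text{whenever } r\ge R,\ \|u\|=1,\ ru\in K.\tag{5}$$
*Consequently, every solution of $\mathrm{VI}(f,K,q)$ has norm less than $R$.*

*Proof.* If there is no such $R$, the inequality fails along sequences $r_k\to\infty$ and $u_k$, with $\|u_k\|=1$ and $r_ku_k\in K$. Passing to a subsequence, let $u_k\to u$. Then $u$ is a unit vector in $K^\infty$. By (4), division by $r_k^{\gamma+1}$ gives
$$\Big\langle \frac{f(r_ku_k)+q}{r_k^\gamma},\;G_{K^\infty}(u_k)-\frac{x_0}{r_k}\Big\rangle\le0.$$
Take the limit using (1), and then apply (3) with $E=K^\infty$, $x=u$, and $v=G(u)$. This gives
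$$0\ \ge\ \langle G(u),G_{K^\infty}(u)\rangle\ \ge\ \|G_{K^\infty}(u)\|^2.$$
So $u$ is a nonzero element of $\mathrm{SOL}(f^\infty,K^\infty,0)$, contrary to the assumption. This proves (5).

Since $p_r(u)\in K$, (5) shows that no point $ru\in K$ with $r\ge R$ and $\|u\|=1$ solves $\mathrm{VI}(f,K,q)$. □

## 4 The main result

**Theorem 4.1** (Gowda and Sossa [5]). *Let $C$ be a closed convex cone in $H$, let $K\subseteq C$ be nonempty, closed and convex, and let $f:C\to H$ be weakly homogeneous of degree $\gamma>0$. Let $G$ be a continuous extension of $f^\infty$ to $H$. Assume that*

(a) $\mathrm{SOL}(f^\infty,K^\infty,0)=\{0\}$, *and*

(b) $\mathrm{ind}(G_{K^\infty},0)\neq0$.

*Then the solution sets of $\mathrm{VI}(f,K,q)$ and $\mathrm{CP}(f,K^\infty,q)$ are nonempty and compact for every $q\in H$.*

*Proof.* Fix $q$ and take $R$ from Proposition 3.1. The set $\mathrm{SOL}(f,K,q)$ is closed and bounded, so we need only show that it is nonempty.

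By (a), $G_{K^\infty}$ has no zero on $\partial B$. Choose $r\ge R$ with $\|x_0\|/r<\min_{\partial B}\|G_{K^\infty}\|$, and define on $\overline B$
$$\phi(u):=\frac{ru-p_r(u)}{r}=G_{K^\infty}(u)-\frac{x_0}{r},\qquad \psi(u):=\frac{F_{(K,q)}(ru)}{r}.$$
By the choice of $r$, (D1), and (b),
$$\deg(\phi,B,0)=\mathrm{ind}(G_{K^\infty},0)\ne0.$$

Suppose that $(1-t)\phi(u)+t\psi(u)=0$ for some $u\in\partial B$ and $t\in[0,1]$. With $x:=ru$, this reads
$$x=(1-t)\,p_r(u)+t\,\Pi_K\big(x-F(x)-q\big),$$
so $x\in K$ by convexity. Put $v:=f(x)+q=F(x)+q$. By (5), and by (3) with $E=K$,
$$\langle v,\phi(u)\rangle>0\qquad\text{and}\qquad \langle v,\psi(u)\rangle\ge\frac1r\,\|F_{(K,q)}(x)\|^2>0.$$
The last inequality is strict because $\|x\|\ge R$, so that $x$ is not a solution. Hence $\langle v,(1-t)\phi(u)+t\psi(u)\rangle>0$, a contradiction.

By (D1), $\deg(\psi,B,0)=\deg(\phi,B,0)\ne0$. By (D2), $\psi$ has a zero $u^*\in B$, and $ru^*$ solves $\mathrm{VI}(f,K,q)$.

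Finally, $K^\infty$ is a nonempty closed convex subset of $C$ with recession cone $K^\infty$. It therefore satisfies the same hypotheses as $K$, which gives the assertion about $\mathrm{CP}(f,K^\infty,q)$. □

**Remark 1.** The proof uses $f$ only through its continuity on $K$ and the limit (1). The conclusion for $\mathrm{VI}(f,K,q)$ therefore holds, with the same proof, for any continuous $f:K\to H$ that admits a continuous $G:H\to H$ and a positive function $\rho$, with $\rho(r)\to\infty$ as $r\to\infty$, such that:

- $f(r_ku_k)/\rho(r_k)\to G(u)$ whenever $r_k\to\infty$, $\|u_k\|=1$, $u_k\to u$, and $r_ku_k\in K$;
- $G_{K^\infty}$ has no zero on $\partial B$, and $\deg(G_{K^\infty},B,0)\neq0$.

**Remark 2.** It is pointed out in [5, Remark 2] that (a) and (b) do not imply coercivity with respect to a fixed reference point. Proposition 3.1 shows that (a) does imply the corresponding positivity once the reference point may move with $x$. Condition (b) then supplies the nonzero degree, which for a fixed reference point is automatically one.

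**Example 1.** Take the example from that remark: $K=C=\mathcal R^2_+$ and $f(x)=G(x)=Ax$, where
$$A=\begin{bmatrix}-1&1\\3&-2\end{bmatrix}.$$
Here (a) and (b) hold, with index $-1$. Let $q=0$ and $x=(r,0)$, so that $Ax=(-r,3r)$. For every fixed $p\in K$, we have $\langle Ax,x-p\rangle=-r^2+O(r)$, which is negative for large $r$. With $x_0=0$ and $u=(1,0)$, the moving reference point is $p_r(u)=(2r,0)$, and $\langle Ax,x-p_r(u)\rangle=r^2>0$.

**Concluding Remarks.** The natural map of the recession problem plays two roles in this proof. Its values select a point of $K$ that rules out each distant candidate for a solution, and its index is the degree of the resulting field. The projection inequality (3), applied once on $K^\infty$ and once on $K$, takes the place of the deformation of one set into the other.
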